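# ONE COORDINATE AT A TIME: A SHORT PROOF OF THE CERTIFYPAR GUARANTEES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

CertifyPAR reports the regression coefficients of a region only when equivalence tests find the mean close to affine there. Its main theorem gives the exact law of the test statistics, bounds the familywise probability of false certification, and guarantees simultaneous coverage conditional on each reporting pattern. We prove this theorem at full strength from one elementary lemma. A confidence interval is treated as a rank-one audit of the noise, so the same lemma handles both the tests and the intervals. In each case the error is controlled along a single normal coordinate. The proof uses an orthonormal change of basis, the sign of one derivative, and the union bound, and it invokes no result on noncentral distributions or multiple testing. It covers static and Holm allocation, two-axis and pooled certification, and known and unknown noise together.

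## 1 INTRODUCTION

Using the same responses to decide whether to report a coefficient and to estimate it can invalidate its confidence interval. Anonymous (2026), called *the source* below, avoids this with CertifyPAR, which bases the decision on regression residuals and an independent noise scale. The source's main theorem is its Corollary 2. The proof passes through eleven other numbered statements. It also imports the Poisson-mixture representation of the noncentral chi-square law and Holm's theorem.

We ask how much of this is needed. Both guarantees are union bounds, so errors can be examined one at a time, each along its own direction. For a false certification, that direction is the departure of the mean from the affine model. With the other coordinates held fixed, the test passes when one normal variable falls in an interval, and a larger departure moves that interval away from zero. For a missed coefficient, the direction is the weight vector of the estimate. No test statistic changes along it.

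Our contributions are:

1. **One lemma for both guarantees.** Lemma 1 applied to an audit projector gives the test's law and level. Applied to a rank-one projector, it gives the interval's level and its independence from reporting (Theorem 2).
2. **Fewer ingredients.** The proof needs no Poisson mixture or coupling, no orthogonality between the audit axes, no joint law of the coefficient errors, and no separate known-noise argument. The Holm step is proved in place.
3. **A slightly stronger joint bound.** The probability that neither error occurs is at least $(1-\alpha)(1-\gamma)$, where the source states $1-\alpha-\gamma$ (Corollary 3).

The procedure and the main theorem belong to the source, and the elementary devices we use are classical. What we offer is the shorter derivation, given in full in Appendices A.1 and A.2.

## 2 RELATED WORK

**The existing proof.** We know of no proof of the theorem other than the source's. That proof splits each group's response space into three mutually orthogonal parts and establishes joint independence of all coefficient errors from all residuals. It then treats the tests, the Student pivots, the two allocations, and known noise in turn. We keep its two union bounds and its central observation that reporting reads only residuals.

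**Gaussian coordinates and selection.** Adapted orthonormal coordinates are the canonical form of the linear model (Cochran, 1934; Lehmann & Romano, 2005, Chapter 7). Separating one contrast from its orthogonal complement is the device of Lee et al. (2016, Section 5). Our coverage argument is the case in which selection places no restriction on that contrast. Sarfati & Vilfort (2026) obtain asymptotic independence from diagnostic checks by residualizing the estimator. Peterlin (2026) uses rotations of the residual space to calibrate diagnostics exactly.

**Monotonicity in the noncentrality.** That noncentral lower tails decrease with the noncentrality is well known. It follows from the Poisson mixture, from monotone likelihood ratios, or from the inequality of Anderson (1955), which rests on the Brunn–Minkowski theorem. Citing any of these would move work out of sight. We use the folklore reduction to the one-dimensional case of Anderson's inequality, and prove that case by differentiation.

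**Multiplicity.** Testing a union of nulls through one true component is the intersection–union principle (Berger, 1982). Looking at the first true null in the sorted list is the argument of Holm (1979). Here the two serve to reduce both allocations to the same union bound.

## 3 PROBLEM SETTING

Let $\mathcal F_0$ contain the covariates, the independent discovery data, and everything frozen before the audit. All probabilities are conditional on $\mathcal F_0$, so groups, designs, margins, levels, and coordinate requests are constants. The $n$ audit responses satisfy

$$Y=\mu+\sigma\xi,\qquad \xi\sim N(0,I_n),\qquad \xi,\ S_C,\ S_I\ \text{mutually independent},\tag{1}$$

with arbitrary $\mu\in\mathbb R^n$ and $\sigma>0$.

When noise is unknown, $S_b^2$ for $b\in\{C,I\}$ is the mean square of $m_b\ge1$ independent $N(0,\sigma^2)$ errors, such as differences of equal-mean replicates divided by $\sqrt2$. Thus $S_b^2/\sigma^2\sim\chi^2_{m_b}/m_b$. When noise is known, put $S_b=\sigma$ and $m_b=\infty$, and read $\chi^2_\infty/\infty$ as the constant 1.

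Let $Z_1,Z_2,\dots$ be independent standard normals with density $\phi$. Let $V>0$ be independent of them, with $V^2\sim\chi^2_m/m$. By definition, $Z_1/V$ has the Student law, with quantiles $t_{m,q}$, and

$$\frac{(Z_1+\sqrt\lambda)^2+Z_2^2+\dots+Z_r^2}{rV^2}\tag{2}$$

has the noncentral-$F$ distribution function $F_{r,m,\lambda}$. For $m=\infty$ these are the standard normal law and the noncentral chi-square law divided by $r$. This convention reproduces the source's known-noise p-values, decisions, and intervals exactly.

There are $M\ge1$ potential region labels, called *slots*. The eligible ones form a fixed set $\mathcal G_{\rm aud}$ and label disjoint groups of rows. Group $g$ has $N_g$ rows and a design $A_g$ of full column rank $d<N_g$. Let $P_g$ be the orthogonal projector onto $L_g=\operatorname{col}(A_g)$. Vectors and matrices belonging to a group are extended by zeros to all $n$ rows.

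An invertible matrix $T_{xz}$ converts coefficients to raw units. The estimate and the projection target for coordinate $\ell$ of group $g$ are

$$\widehat\theta_{x,g\ell}=w_{g\ell}^{\mathsf T}Y,\qquad \theta^\circ_{x,g\ell}=w_{g\ell}^{\mathsf T}\mu,\qquad w_{g\ell}=A_g(A_g^{\mathsf T}A_g)^{-1}T_{xz}^{\mathsf T}e_\ell\in L_g\setminus\{0\}.$$

We write $\alpha,\gamma\in(0,1)$ for the source's budgets $\alpha_{\rm cert}$ and $\gamma_{\rm FWER}$.

## 4 THE CERTIFYPAR PROCEDURE

### 4.1 Audit axes

The two-axis rule divides group $g$ into $J_g\ge2$ cells, each with a design of rank $d$, where $N_g>J_gd$. The cellwise affine vectors form a space $L_{S,g}\supset L_g$ of dimension $J_gd$, with orthogonal projector $P_{S,g}$. The axes are $u\in\{H,A\}$, with

$$Q_{H,g}=P_{S,g}-P_g,\qquad Q_{A,g}=I_{N_g}-P_{S,g}.$$

These project onto the orthogonal complement of $L_g$ in $L_{S,g}$ and of $L_{S,g}$ in $\mathbb R^{N_g}$. Their ranks are therefore $(J_g-1)d$ and $N_g-J_gd$. The pooled rule has one axis, $u=T$, with $Q_{T,g}=I_{N_g}-P_g$ of rank $N_g-d$.

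In every case $Q_{u,g}$ is an orthogonal projector of rank $r_{u,g}\ge1$ that annihilates $L_g$. Since different groups share no rows,

$$Q_{u,h}\,w_{g\ell}=0\qquad\text{for all }u,h,g,\ell.\tag{3}$$

### 4.2 Adequacy tests

Given margins $\tau_{u,g}>0$, define the departure, the statistic, and the p-value by

$$\eta_{u,g}=\frac{\|Q_{u,g}\mu\|}{\sigma\sqrt{N_g}},\qquad F^{\rm aud}_{u,g}=\frac{\|Q_{u,g}Y\|^2}{r_{u,g}S_C^2},\qquad p_{u,g}=F_{r_{u,g},m_C,N_g\tau_{u,g}^2}(F^{\rm aud}_{u,g}).$$

The *reporting pattern* $\widehat{\mathcal S}\subseteq\mathcal G_{\rm aud}$ is chosen in one of two ways.

**Static allocation.** Fix positive levels $\alpha_{u,g}$ whose sum is at most $\alpha$. An eligible group is reported when $p_{u,g}<\alpha_{u,g}$ on every axis. This is the source's cutoff rule, because any distribution function $K$ and any $a\in(0,1)$ satisfy

$$K(x)<a\iff x<K^{-1}(a),\qquad K^{-1}(a)=\min\{y:K(y)\ge a\}.\tag{4}$$

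**Intersection–union/Holm allocation.** Put $p_g=\max_u p_{u,g}$ for eligible slots and $p_g=1$ for the others. Sort these as $p_{(1)}\le\dots\le p_{(M)}$, with a fixed rule for ties. The slot in position $k$ is reported when $p_{(j)}<\alpha/(M-j+1)$ for all $j\le k$.

### 4.3 Reported intervals

Each eligible group has a fixed set $\mathcal L_g$ of requested coordinates. For every $s\subseteq\mathcal G_{\rm aud}$, fix levels $\gamma_{g\ell}(s)\in(0,1)$ with $\sum_{g\in s,\ell\in\mathcal L_g}\gamma_{g\ell}(s)\le\gamma$, and set

$$\mathrm{CI}_{g\ell}(s)=\widehat\theta_{x,g\ell}\pm t_{m_I,\,1-\gamma_{g\ell}(s)/2}\,S_I\,\|w_{g\ell}\|.$$

Here $\|w_{g\ell}\|^2$ equals the source's variance factor $v^x_{g\ell}$. These intervals are defined for every fixed $s$, whatever pattern occurs. The procedure reports those with $s=\widehat{\mathcal S}$.

## 5 THEORETICAL GUARANTEES

All the distribution theory we need is in the following lemma.

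**Lemma 1 (One projector).** *Let $\xi\sim N(0,I_n)$, and let $V>0$ be independent of $\xi$ with $V^2\sim\chi^2_m/m$. Fix $\nu\in\mathbb R^n$ and an orthogonal projector $Q$ of rank $r\ge1$. Put $D=\|Q(\nu+\xi)\|^2/(rV^2)$. Then:*

1. *$Q\xi$ and $(I-Q)\xi$ are independent, and $D\sim F_{r,m,\|Q\nu\|^2}$.*
2. *If $0\le\lambda\le\|Q\nu\|^2$, then $\mathbb P\{F_{r,m,\lambda}(D)<a\}\le a$ for every $a\in(0,1)$.*

**Theorem 2 (Certification and conditional coverage; the source's Corollary 2).** *Assume (1), with known or unknown noise. Under either certification rule and either allocation, every eligible group and axis satisfy*

$$F^{\rm aud}_{u,g}\sim F_{r_{u,g},m_C,N_g\eta_{u,g}^2}.\tag{5}$$

*The probability of false certification obeys*

$$\mathbb P\big(\exists g\in\widehat{\mathcal S},\ \exists u:\ \eta_{u,g}\ge\tau_{u,g}\big)\le\alpha.\tag{6}$$

*For every pattern $s$ of positive probability,*

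$$\mathbb P\big(\exists g\in s,\ \ell\in\mathcal L_g:\ \theta^\circ_{x,g\ell}\notin\mathrm{CI}_{g\ell}(s)\ \big|\ \widehat{\mathcal S}=s\big)\le\gamma.\tag{7}$$

**Corollary 3 (Joint guarantee).** *With probability at least $(1-\alpha)(1-\gamma)$, all reported groups lie strictly inside their margins and all reported intervals cover their targets. On that event, under the two-axis rule, each reported group satisfies*

$$\|Q_{T,g}\mu\|/(\sigma\sqrt{N_g})<(\tau_{H,g}^2+\tau_{A,g}^2)^{1/2}.$$

These statements also contain the source's Corollaries 3 and 27. Its Lemma 1 is not needed, but Remark 4 recovers it.

**What is removed.** Table 1 compares the two proofs. Of the audit geometry, our proof of Theorem 2 uses only that each $Q_{u,g}$ is a nonzero orthogonal projector satisfying (3). It therefore holds verbatim for any fixed finite family of such axes, including non-orthogonal axes from several cell partitions.

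Table 1: Ingredients of the two proofs. Numbers in the middle column refer to the source.

| Task | Source | This paper |
|---|---|---|
| Law of a statistic | Three-way orthogonal decomposition and projection laws (Lemmas 4, 5, 7; Theorem 9) | One basis, which yields definition (2) |
| Level of a test | Poisson mixture, Poisson coupling, and averaging over the denominator (Lemma 6) | One derivative in that basis |
| Familywise control | Two arguments, one citing Holm's theorem (Theorem 10; Corollary 11) | One union bound, with the Holm step proved |
| Conditional coverage | Joint independence across groups, then Student pivots (Lemmas 1, 13; Theorem 14) | The rank-one case of the same lemma |
| Known noise | A second pass through the results (Corollary 16) | The case $V=1$ |

**Limits.** The distributional assumptions are those of the source. In particular, the change of basis needs homoskedastic Gaussian errors, and the coverage argument needs $S_I$ to play no part in reporting.

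## 6 CONCLUSION

The tests and intervals of CertifyPAR threshold the same kind of statistic, a squared projection divided by an independent scale. One basis gives the law of that statistic, its monotonicity in the mean, and its independence from the remaining coordinates. Two union bounds then give the main theorem in all its variants.

## AI-USE STATEMENT

This paper was written by an AI system. The proofs rely on no computation and have not been machine-checked.

## A PROOFS

### A.1 The Gaussian lemma

*Proof of Lemma 1.* Put $\delta=\|Q\nu\|$. Choose an orthonormal basis $b_1,\dots,b_n$ whose first $r$ vectors span $\operatorname{col}(Q)$ and for which $Q\nu=\delta b_1$. The density of $\xi$ depends only on the norm, so the coordinates $Z_i=b_i^{\mathsf T}\xi$ are again independent standard normals, independent of $V$.

The vectors $Q\xi$ and $(I-Q)\xi$ use disjoint sets of these coordinates. Moreover $D=D_\delta$, where

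$$D_x=\frac{(Z_1+x)^2+U}{rV^2},\qquad U=\sum_{i=2}^rZ_i^2.$$

Comparison with (2) proves part 1.

For part 2, let $c=F^{-1}_{r,m,\lambda}(a)$ and $\rho=\sqrt{\max\{rcV^2-U,\,0\}}$. Since $\rho$ is independent of $Z_1$ and $\phi$ is even,

$$\mathbb P(D_x<c)=\mathbb P(|Z_1+x|<\rho)=\mathbb E\int_{x-\rho}^{x+\rho}\phi(z)\,dz.$$

For fixed $\rho$, the integral has derivative $\phi(x+\rho)-\phi(x-\rho)$ in $x$. This is at most zero for $x\ge0$, because $|x-\rho|\le x+\rho$. As $\delta\ge\sqrt\lambda$, (4) gives

$$\mathbb P\{F_{r,m,\lambda}(D)<a\}=\mathbb P(D_\delta<c)\le\mathbb P(D_{\sqrt\lambda}<c)=\sup_{y<c}F_{r,m,\lambda}(y)\le a.\qquad\square$$

### A.2 Certification and conditional inference

*Proof of Theorem 2.* **The audit law.** Apply Lemma 1 with $Q=Q_{u,g}$, $\nu=\mu/\sigma$, and $V=S_C/\sigma$. Then $D=F^{\rm aud}_{u,g}$ and $\|Q\nu\|^2=N_g\eta_{u,g}^2$. Part 1 is (5), and part 2 gives

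$$\mathbb P(p_{u,g}<a)\le a\qquad\text{whenever }\eta_{u,g}\ge\tau_{u,g}\text{ and }a\in(0,1).\tag{8}$$

**False certification.** Let $B$ be the nonrandom set of eligible groups with $\eta_{u,g}\ge\tau_{u,g}$ on some axis, and fix such an axis $u(g)$ for each $g\in B$. We may assume $B\ne\varnothing$. Put $a_g=\alpha_{u(g),g}$ under static allocation and $a_g=\alpha/|B|$ under Holm allocation. In both cases $\sum_{g\in B}a_g\le\alpha$, and

$$\{\widehat{\mathcal S}\cap B\ne\varnothing\}\subseteq\bigcup_{g\in B}\{p_{u(g),g}<a_g\}.$$

For static allocation this inclusion is immediate. For Holm allocation, let $g$ be the first member of $B$ in the sorted list, in position $k$. Positions $k,\dots,M$ contain all of $B$, so $M-k+1\ge|B|$. If any member of $B$ is reported, then step $k$ was passed, and

$$p_{u(g),g}\le p_g<\alpha/(M-k+1)\le a_g.$$

The union bound and (8) now give (6).

**Conditional coverage.** Fix $s$, $g\in s$, and $\ell\in\mathcal L_g$, and write $w=w_{g\ell}$. Apply Lemma 1 with $Q=ww^{\mathsf T}/\|w\|^2$, $\nu=0$, and $V=S_I/\sigma$. Then

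$$D=\frac{(\widehat\theta_{x,g\ell}-\theta^\circ_{x,g\ell})^2}{S_I^2\|w\|^2}\sim F_{1,m_I,0},$$

which by (2) is the law of a squared Student variable. The interval $\mathrm{CI}_{g\ell}(s)$ misses exactly when $D>t^2_{m_I,1-\gamma_{g\ell}(s)/2}$. This event has probability $\gamma_{g\ell}(s)$ and is determined by $(Q\xi,S_I)$.

By (3), $Q_{u,h}Y=Q_{u,h}\{\mu+\sigma(I-Q)\xi\}$ for every $u$ and $h$. Hence $\widehat{\mathcal S}$ is determined by $((I-Q)\xi,S_C)$. The two pairs are independent by (1) and part 1 of the lemma. The miss probability is therefore still $\gamma_{g\ell}(s)$ given $\widehat{\mathcal S}=s$. Summing over $g\in s$ and $\ell\in\mathcal L_g$ gives (7). $\square$

### A.3 Consequences

*Proof of Corollary 3.* Whether a false certification occurs depends only on the pattern. Summing over the patterns of positive probability that avoid $B$, and using (7) and then (6), the probability of no error is

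$$\sum_{s\cap B=\varnothing}\mathbb P(\widehat{\mathcal S}=s)\,\mathbb P(\text{all reported intervals cover}\mid\widehat{\mathcal S}=s)\ge(1-\alpha)(1-\gamma).$$

Under the two-axis rule, $Q_{T,g}\mu$ is the sum of $Q_{H,g}\mu\in L_{S,g}$ and $Q_{A,g}\mu\perp L_{S,g}$. Thus $\|Q_{T,g}\mu\|^2/(\sigma^2N_g)=\eta_{H,g}^2+\eta_{A,g}^2$, which gives the last claim. $\square$

**Remark 4 (The source's independence lemma).** Take $Q=\sum_{g\in\mathcal G_{\rm aud}}P_g$, which is an orthogonal projector because the groups are disjoint. Each coefficient error $\sigma(A_g^{\mathsf T}A_g)^{-1}A_g^{\mathsf T}\xi$ is a function of $Q\xi$. Each residual $Q_{T,g}Y$ is a function of $(I-Q)\xi$. By (1) and Lemma 1, all coefficient errors together with $S_I$ are independent of all residuals together with $S_C$. Conditioning on any positive-probability event determined by the latter therefore leaves the joint law of the former unchanged. This is Lemma 1 of the source.
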